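\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title[The speed of a finite swarm in Hilbert spaces]{How fast can a finite consensus-based swarm converge in a Hilbert space?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the particle system of Consensus-Based Optimization, driven by trace-class noise in a separable Hilbert space, can approach a given point. The number $N$ of particles is fixed and the consensus weights are arbitrary, so that every objective and every cooling schedule is covered. We show that a uniformly chosen convex combination of the particles at time $t$ is a time-changed Wiener process conditioned on an event of probability $e^{-\lambda(N-1)t}$, where $\lambda$ is the drift intensity. Consequently, the exponential rate on an active subspace of dimension $d\ge3$ is at most $\lambda(N-1)/(d-2)$, and exponential convergence is impossible for noise of infinite rank. When the noise eigenvalues $q_k$ decay polynomially, the error at time $n$ is bounded below by a Tikhonov residual of the initial error with parameter $q_n$. For standard initializations and a sufficiently large fixed swarm, we prove that this bound is optimal up to constants for every target.
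\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method in which particles drift toward a weighted average of their positions and diffuse in proportion to their distance from it. In Euclidean spaces, its mean-field law approaches the global minimizer exponentially fast until a prescribed accuracy is reached \cite{FKR}. Large swarms inherit this behavior on finite time intervals \cite{FKR,BRV}.

The method has lately been carried over to function spaces. Khatab and Totzeck \cite{KT} explore Sobolev spaces with Gaussian processes. Huang and Kouhkouh \cite{HK} formulate CBO in a separable Hilbert space $H$, with a $Q$-Wiener noise projected onto a finite-dimensional active subspace. They prove an exponential mean-field estimate whose rate does not depend on the dimension of that subspace. For a time-discrete system with common noise, Herty, Huang and Kouhkouh \cite{HHK} prove that finitely many particles reach consensus at a dimension-free exponential rate.

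The first of these two rates concerns infinitely many particles, and the second concerns the distance between particles. In this manuscript we ask a different question.
\begin{center}
\emph{How fast can a fixed number of particles approach the minimizer $x^*\in H$,\\ if the consensus weights are chosen in the best possible way?}
\end{center}

The closest earlier results that we know of concern evolution strategies in $\mathbb R^d$. J\"agersk\"upper \cite{J} and Teytaud and Gelly \cite{TG} show that isotropic direct search and comparison-based methods need a number of steps proportional to $d$ to halve the error. In those methods each step selects one of finitely many outcomes. The weights of CBO range over a continuum and are revised continuously in time, so counting outcomes is not possible. In Hilbert spaces, polynomial upper bounds are known for a method based on directional derivatives \cite{PCCS}. We are not aware of an earlier lower bound for CBO that covers arbitrary weights.

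\subsection{Motivation}

In the experiment of \cite[\S5.2]{HK}, the error first decreases exponentially and then levels off. One may try to prolong the first phase by changing the weights $w^j_t$ assigned to the particles $X^j_t$. For an objective $\mathscr E:H\to\mathbb R$, the natural candidates are as follows.

\smallskip\noindent\textbf{Example 1} (Gibbs Weights). Here $w_t^j$ is proportional to $\exp(-\alpha\mathscr E(X^j_t))$, with a large fixed $\alpha$.

\smallskip\noindent\textbf{Example 2} (Cooling). The parameter $\alpha$ increases with time, or is adapted to the swarm.

\smallskip\noindent\textbf{Example 3} (Ranking). The weights depend on the order of the values $\mathscr E(X^j_t)$, for instance by selecting the best particle.

\smallskip
We shall see that none of these choices, nor any other, yields exponential convergence in infinite dimensions. This remains true if the weights are computed with full knowledge of $x^*$.

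\subsection{Model Formulation}

\subsubsection{The dynamics}
Fix $N\ge2$ and $\lambda,\sigma>0$. Let $\Sigma=\{\theta\in[0,1]^N:\sum_i\theta^i=1\}$, and write $\theta\cdot X=\sum_i\theta^iX^i$. A \emph{consensus rule} is a progressively measurable process $w$ with values in $\Sigma$. The particles solve
\begin{equation}\label{eq:cbo}
\dd X^i_t=-\lambda(X^i_t-\m_t)\,\dd t+\sigma\|X^i_t-\m_t\|\,\dd W^i_t,\qquad \m_t=w_t\cdot X_t,
\end{equation}
where $W^1,\dots,W^N$ are independent $Q$-Wiener processes. For a given rule the coefficients are Lipschitz, so there is a unique strong solution. Any solution of the systems in Examples 1--3 solves \eqref{eq:cbo} for some rule.

Let $\mathcal C_t$ be the convex hull of the particles and $D_t$ its diameter. We use the two errors
\[
E^-_t=\operatorname{dist}(x^*,\mathcal C_t),\qquad E^+_t=\max_i\|X^i_t-x^*\|,
\]
which satisfy $E_t^-\le\|\m_t-x^*\|\le E_t^+$. The following assumption is in force throughout. Random initial data are treated by conditioning.

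\begin{assumption}[Initial Data]\label{as:init}
The points $X_0^i$ are deterministic and pairwise distinct, and $x^*\notin\mathcal C_0$.
\end{assumption}

Unless stated otherwise, constants $c,C>0$ may depend on $\lambda,\sigma,Q,N$, and on positive upper and lower bounds for $E_0^\pm$ and the initial pairwise distances. They never depend on the rule.

\subsubsection{The noise}
The covariance $Q$ is trace class, with nonzero eigenvalues $q_1\ge q_2\ge\dots$ and orthonormal eigenvectors $\e_k$. The projected model of \cite{HK}, with active subspace $V$, is the case of the covariance $\mathsf P_VQ\mathsf P_V$, whose rank is $\dim V$. For $n\le\operatorname{rank}Q$ we set
\[
B_n=q_n(q_nI+Q)^{-1},\qquad \langle x,y\rangle_n=\langle B_nx,y\rangle,\qquad \Theta_n=\Tr(B_nQ).
\]
The associated norm is the residual of Tikhonov regularization,
\begin{equation}\label{eq:tikh}
\|x\|_n^2=\min_{y\in Q^{1/2}H}\big\{\|x-y\|^2+q_n\|Q^{-1/2}y\|^2\big\}.
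\end{equation}
Comparing eigenvalues gives, for $m\le n$,
\begin{equation}\label{eq:norms}
\|x\|_n^2\le\|x\|_m^2\le\frac{q_m}{q_n}\|x\|_n^2,\qquad \tfrac12\|x\|^2\le\|x\|_1^2\le\|x\|^2.
\end{equation}
The speed of the swarm is governed by
\[
\mathscr R_n=\min_{z\in\mathcal C_0}\|z-x^*\|_n\ \ge\ \Big(\frac{q_n}{2q_1}\Big)^{1/2}E_0^-.
\]
Some of our results require the following condition.

\begin{assumption}[Polynomial Spectrum]\label{as:poly}
The operator $Q$ is injective, of infinite rank, and $q_k\asymp k^{-s}$ for some $s>1$.
\end{assumption}

In this case $nq_n/2\le\Theta_n\le nq_n+\sum_{k>n}q_k\le Cnq_n$.

\subsection{Analytical Challenges and Main Contributions}

The weights react to the noise, and can cancel part of it after it has been injected. The difficulty is to bound this effect for all rules at once. We make three contributions.

\begin{enumerate}
\item \textbf{A Volume Inequality:} We fill the convex hull with moving points on which the drift has no effect. Each is a time-changed $Q$-Wiener process. A rule can choose which of these points stay in the hull, but their proportion is always $e^{-\lambda(N-1)t}$ (Theorem \ref{thm:volume}).
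\item \textbf{Lower Bounds for Every Rule:} The exponential rate is at most $\lambda(N-1)/(d-2)$ for noise of rank $d\ge3$, and zero for noise of infinite rank (Theorem \ref{thm:noexp}). Bringing the swarm within $\mathscr R_n/2$ of $x^*$ requires a time of order at least $n/(\lambda N)$ (Theorem \ref{thm:lower}).
\item \textbf{Optimality:} Under Assumption \ref{as:poly} and $2\lambda>\sigma^2\Tr Q$, a sufficiently large fixed swarm can be steered to an error of order $\|X_0^1-x^*\|_n$ by time $n$ (Theorem \ref{thm:upper}). For standard initializations, this determines the optimal error for every $x^*$ (Corollary \ref{cor:opt}).
\end{enumerate}
The rule in (3) uses $x^*$. It shows that the obstruction in (2) is measured exactly, and we do not claim that Gibbs weights achieve the same speed.

The moving points in (1) are adapted relatives of the absolute probability sequences of consensus theory \cite{TN}, and the volume count resembles data-rate arguments in control \cite{NE}. Residuals such as \eqref{eq:tikh} are familiar from estimates for Gaussian measures of shifted balls \cite{KLL,VZ}. The construction in (3) borrows from Gaussian random search \cite{NS} and from potentials that penalize a small step size logarithmically \cite{AAG}.

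\subsection{Organization}
\textbf{Section \ref{sec:hull}} proves the volume inequality and two auxiliary estimates. \textbf{Section \ref{sec:lower}} derives the lower bounds, and \textbf{Section \ref{sec:upper}} constructs the matching rule. \textbf{Section \ref{sec:rates}} computes the resulting rates. \textbf{Appendix \ref{app}} states two standard facts from stochastic calculus.

\section{The Convex Hull of the Swarm}\label{sec:hull}

Let $\pi_t$ be the image of the uniform probability measure on $\Sigma$ under $\theta\mapsto\theta\cdot X_t$. It is a random probability measure on $\mathcal C_t$. We write $\mathsf W$ for a generic $Q$-Wiener process.

\begin{theorem}[Volume Inequality]\label{thm:volume}
For every consensus rule and every open set $O\subset H$,
\[
\E\Big[\sup_{t\ge0}e^{-\lambda(N-1)t}\,\pi_t(O)\Big]\le\int_H\PP\big(z+\mathsf W_v\in O\text{ for some }v\ge0\big)\,\pi_0(\dd z).
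\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(Moving coordinates)}
Let $\vartheta$ be uniform on $\Sigma$ and independent of $\mathscr F_\infty$, the $\sigma$-algebra generated by the original filtration. Add $\vartheta$ to the filtration at time zero, and set
\[
\theta_t=e^{\lambda t}\Big(\vartheta-\lambda\int_0^te^{-\lambda u}w_u\,\dd u\Big),\qquad Z_t=\theta_t\cdot X_t .
\]
Then $\theta$ is adapted, $\dot\theta_t=\lambda(\theta_t-w_t)$ for almost every $t$, and $\sum_i\theta^i_t=1$. Its coordinates may become negative.

\textbf{Step 2.} \textit{(The drift cancels)}
The product rule gives
\[
\dd Z_t=\lambda(Z_t-\m_t)\,\dd t-\lambda(Z_t-\m_t)\,\dd t+\sigma\sum_i\theta^i_t\|X^i_t-\m_t\|\,\dd W^i_t .
\]
By Proposition \ref{prop:tc}, $Z_t=Z_0+\mathsf W_{A_t}$ for a nondecreasing process $A$, where $\mathsf W$ is independent of $Z_0\sim\pi_0$. Hence the probability of the event $\mathcal H=\{Z_u\in O\text{ for some }u\ge0\}$ is at most the right-hand side of the theorem.

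\textbf{Step 3.} \textit{(The volume)}
Fix a realization of the swarm and a time $t$. The inverse of $\vartheta\mapsto\theta_t$ is
\[
\theta\longmapsto e^{-\lambda t}\theta+\lambda\int_0^te^{-\lambda u}w_u\,\dd u .
\]
This is a homothety of ratio $e^{-\lambda t}$, and by convexity it maps $\Sigma$ into $\Sigma$. Since $\Sigma$ has dimension $N-1$,
\[
e^{-\lambda(N-1)t}\,\pi_t(O)=\PP\big(\theta_t\in\Sigma,\ Z_t\in O\,\big|\,\mathscr F_\infty\big)\le\PP(\mathcal H\,|\,\mathscr F_\infty).
\]
These conditional probabilities are integrals in $\vartheta$, so the inequality holds for all $t$ simultaneously. Taking the supremum and then the expectation completes the proof.
\end{proof}

\begin{remark}[Other Schemes]
The proof allows any adapted scalar noise amplitudes, and also a noise common to all particles. For the Euler schemes of \cite{HK,HHK} with $\lambda\Delta t<1$, take $\theta_{l+1}=(\theta_l-\lambda\Delta t\,w_l)/(1-\lambda\Delta t)$. This vector is known at step $l$, and the drift cancels again. Thus Theorem \ref{thm:volume} and the lower bounds on $E^+$ below hold for these schemes, with $-\log(1-\lambda\Delta t)/\Delta t$ in place of $\lambda$.
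\end{remark}

We next estimate $h(z,\varepsilon)=\PP(\|z+\mathsf W_v\|<\varepsilon\text{ for some }v\ge0)$.

\begin{lemma}[Hitting a Small Ball]\label{lem:hit}
Let $z\ne0$ and $\varepsilon>0$.
\begin{enumerate}
\item For every integer $3\le d\le\operatorname{rank}Q$, we have $h(z,\varepsilon)\le C(d,Q)\,(\varepsilon/\|z\|)^{d-2}$.
\item If $4\le n\le\operatorname{rank}Q$ and $\|z\|_n\ge2\varepsilon$, then $h(z,\varepsilon)\le 2q_4^{-1}\Tr Q\;e^{-n/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} \textit{(An occupation bound)}
Let $\beta>0$. If $\|y\|\le\varepsilon$, Jensen's inequality gives $\E e^{-\beta\|y+\mathsf W_v\|^2}\ge e^{-\beta(\varepsilon^2+v\Tr Q)}$. The strong Markov property at the hitting time of the closed ball therefore yields
\[
\int_0^\infty\E e^{-\beta\|z+\mathsf W_v\|^2}\dd v\ \ge\ h(z,\varepsilon)\,\frac{e^{-\beta\varepsilon^2}}{\beta\Tr Q}.
\]
Computing the Gaussian integral and substituting $u=2\beta v$, we get
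\begin{equation}\label{eq:occ}
h(z,\varepsilon)\le\frac{\Tr Q}{2}\,e^{\beta\varepsilon^2}\int_0^\infty\prod_k(1+uq_k)^{-1/2}\;e^{-\beta\langle(I+uQ)^{-1}z,z\rangle}\,\dd u .
\end{equation}

\textbf{Step 2.} \textit{(The first bound)}
Take $\beta=\varepsilon^{-2}$ and put $x=1+uq_1$. Keeping $d$ factors of the product, we bound the integrand by $(q_1/q_d)^{d/2}x^{-d/2}\exp(-\|z\|^2/(\varepsilon^2x))$. The integral of this function over $x>0$ is finite, and by scaling it is proportional to $(\varepsilon/\|z\|)^{d-2}$.

\textbf{Step 3.} \textit{(The second bound)}
Take $\beta=n\log2/(8\varepsilon^2)$. If $u\le1/q_n$, the exponential in the integrand is at most $e^{-\beta\|z\|_n^2}\le2^{-n/2}$. If $u\ge1/q_n$, the factors with $5\le k\le n$ contribute at most $4\cdot2^{-n/2}$. The product of the first four factors is at most $(1+uq_4)^{-2}$, whose integral is $1/q_4$. So \eqref{eq:occ} is at most $2q_4^{-1}\Tr Q\;2^{-3n/8}$, and $\frac38\log2>\frac14$.
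\end{proof}

Finally, we control the size of the hull. Let $\bar X_t$ be the mean of the particles and $\mathcal V_t=\sum_i\|X^i_t-\bar X_t\|^2$, so that $D_t^2\le2\mathcal V_t$. Put $\Gamma=\frac12(N-1)\sigma^2\Tr Q$, and let $|w|\le1$ be the Euclidean norm of $w$.

\begin{lemma}[Size of the Swarm]\label{lem:size}
The process $\mathcal V_t\exp\big(2\int_0^t(\lambda-\Gamma|w_u|^2)\,\dd u\big)$ is a nonnegative supermartingale. In particular, $\PP(\sup_te^{-\Gamma t}D_t>a)\le2\mathcal V_0/a^2$ for $a>0$.
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $\mathcal V$ is $-2\lambda\mathcal V+\sigma^2\Tr Q\,(1-\frac1N)\sum_i\|X^i-\m\|^2$. Since $\m-\bar X=\sum_j(w^j-\frac1N)(X^j-\bar X)$, the Cauchy--Schwarz inequality gives
\[
\sum_i\|X^i-\m\|^2=\mathcal V+N\|\m-\bar X\|^2\le N|w|^2\,\mathcal V .
\]
This proves the first claim. The second follows from the maximal inequality.
\end{proof}

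\section{Lower Bounds on the Error}\label{sec:lower}

Let $\mathcal B_\varepsilon$ be the open ball of radius $\varepsilon$ around $x^*$, and put $\pi^*(\varepsilon)=\sup_te^{-\lambda(N-1)t}\pi_t(\mathcal B_\varepsilon)$. By Theorem \ref{thm:volume},
\begin{equation}\label{eq:pistar}
\E\,\pi^*(\varepsilon)\le\sup_{z\in\mathcal C_0}h(z-x^*,\varepsilon).
\end{equation}
We combine this with the implications
\begin{equation}\label{eq:geom}
E_t^+<\varepsilon\ \Longrightarrow\ \pi_t(\mathcal B_\varepsilon)=1,\qquad
E_t^-<\varepsilon\ \Longrightarrow\ \pi_t(\mathcal B_{2\varepsilon})\ge\Big(\frac{\varepsilon}{\varepsilon+D_t}\Big)^{N-1}.
\end{equation}
For the second, shrink $\Sigma$ by the factor $\varepsilon/(\varepsilon+D_t)$ toward a point $\theta\in\Sigma$ with $\theta\cdot X_t\in\mathcal B_\varepsilon$.

\begin{theorem}[Limits on the Exponential Rate]\label{thm:noexp}
For every consensus rule, the following hold almost surely.
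\begin{enumerate}
\item If $\operatorname{rank}Q\ge d\ge3$, then $\displaystyle\liminf_{t\to\infty}\frac1t\log E^+_t\ge-\frac{\lambda(N-1)}{d-2}$.
\item If $Q$ has infinite rank, then $\displaystyle\liminf_{t\to\infty}\frac1t\log E^-_t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<b<d-2$. By \eqref{eq:pistar} and Lemma \ref{lem:hit}(1), the sum $\sum_{l\ge0}2^{lb}\pi^*(2^{-l})$ has finite expectation. As $\pi^*$ is nondecreasing and at most $1$, there is an almost surely finite $\xi$ such that $\pi^*(\varepsilon)\le\xi\varepsilon^b$ for all $\varepsilon>0$. Letting $\varepsilon\downarrow E_t^+$ in \eqref{eq:geom} gives $e^{-\lambda(N-1)t}\le\xi(E_t^+)^b$. Letting $b\uparrow d-2$ proves (1).

In infinite rank, $b$ can be any integer larger than $N$. Whenever $E_t^-<\varepsilon\le1$, \eqref{eq:geom} gives
\[
\varepsilon^{\,b-N+1}\ge2^{-b}\xi^{-1}\big(e^{\lambda t}(1+D_t)\big)^{-(N-1)}.
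\]
By Lemma \ref{lem:size}, the lower limit in (2) is thus at least $-(\lambda+\Gamma)(N-1)/(b-N+1)$. Let $b\to\infty$.
\end{proof}

The mean-field estimate in \cite[Theorem 3.6]{HK} is $e^{-\lambda t/2}$ for the squared error. By (1), a swarm can sustain this rate on an active subspace of dimension $d$ only if $N\ge(d+2)/4$. In infinite rank, fast consensus rules out exact optimization.

\begin{corollary}[Fast Consensus Misses the Minimizer]
Let $Q$ have infinite rank. Almost surely on the event $\{\limsup_tt^{-1}\log D_t<0\}$, the particles converge to a common limit different from $x^*$. In particular, $\PP(E_t^+\to0)=0$ in each of the following cases:
\begin{enumerate}
\item $2\lambda>(N-1)\sigma^2\Tr Q$, with any rule;
\item $2\lambda>\sigma^2\Tr Q$, with Gibbs weights for a fixed $\alpha$ and a continuous $\mathscr E$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:tc} gives $\bar X_t=\bar X_0+\lambda\int_0^t(\m_u-\bar X_u)\,\dd u+\mathsf W_{A_t}$ with $\dot A_t\le\sigma^2D_t^2$. On the given event, the integral and $A_t$ converge exponentially fast. Since $\mathsf W$ is locally H\"older continuous, so does $\bar X_t$, and hence so do all the particles. By Theorem \ref{thm:noexp}(2), the limit is not $x^*$.

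In case (1) the event has probability one, by Lemma \ref{lem:size}. In case (2) we have $|w_t|^2\to1/N$ on $\{E_t^+\to0\}$, so the same lemma shows that $D_t$ decays exponentially there.
\end{proof}

We now give the quantitative bound. Its first part applies to all Galerkin truncations of rank at least $n$, with the same prefactor.

\begin{theorem}[Speed Limit]\label{thm:lower}
Consider any consensus rule.
\begin{enumerate}
\item For $4\le n\le\operatorname{rank}Q$ and $T\ge0$,
\[
\PP\Big(\inf_{t\le T}E^+_t<\tfrac12\mathscr R_n\Big)\le\frac{2\Tr Q}{q_4}\exp\Big(\lambda(N-1)T-\frac n4\Big).
\]
\item Under Assumption \ref{as:poly}, there are $c,C>0$ such that for all $n\ge1$,
\[
\PP\Big(\inf_{t\le n}E^-_t<c\,\mathscr R_n\Big)\le Ce^{-n}.
\]
In particular, almost surely $\|\m_t-x^*\|\ge c\,\mathscr R_{\lceil t\rceil}$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(The whole swarm)}
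By \eqref{eq:pistar} and Lemma \ref{lem:hit}(2),
\begin{equation}\label{eq:exp}
\E\,\pi^*(\mathscr R_n/2)\le2q_4^{-1}\Tr Q\;e^{-n/4}.
\end{equation}
On the event in (1), we have $\pi^*(\mathscr R_n/2)\ge e^{-\lambda(N-1)T}$. Markov's inequality proves (1).

\textbf{Step 2.} \textit{(The nearest point)}
Fix an integer $k\ge4(\lambda+\Gamma+1)(N-1)+8$, and let $\varepsilon=\mathscr R_{kn}/4$. By \eqref{eq:norms} and Assumption \ref{as:poly}, $\varepsilon\ge c\,\mathscr R_n\ge c'n^{-s/2}$. By Lemma \ref{lem:size}, we have $\sup_{t\le n}D_t\le e^{(\Gamma+1)n}$ outside an event of probability at most $2\mathcal V_0e^{-2n}$. If this bound holds and $\inf_{t\le n}E^-_t<\varepsilon$, then \eqref{eq:geom} gives
\[
\pi^*(2\varepsilon)\ge\big(Cn^{s/2}e^{(\lambda+\Gamma+1)n}\big)^{-(N-1)}.
\]
By \eqref{eq:exp} with $kn$ in place of $n$, this has probability at most $Cn^{s(N-1)/2}e^{-2n}$. The last claim follows from the Borel--Cantelli lemma.
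\end{proof}

\section{Attaining the Lower Bound}\label{sec:upper}

\begin{theorem}[A Matching Rule]\label{thm:upper}
Suppose that Assumption \ref{as:poly} holds and $2\lambda>\sigma^2\Tr Q$. There is $N_0=N_0(\lambda,\sigma,Q)$ with the following property. For $N\ge N_0$ and $\delta\in(0,1)$, there is $C_\delta$ such that, for every $n\ge C_\delta$, some consensus rule satisfies
\[
\PP\Big(\sup_{t\ge n}E^+_t>C_\delta\|X_0^1-x^*\|_n\Big)\le\delta .
\]
\end{theorem}

The rule puts all the weight on one particle, the \emph{leader}, and changes the leader at stopping times. It decreases $\|\cdot-x^*\|_m$ for some $m$ of order $n$, then $\|\cdot-x^*\|_{m/2}$, and so on. The main difficulty is that the swarm contracts around any fixed leader. The changes of leader must therefore also keep it wide enough to move.

After a translation and a rescaling of $\sigma$, we assume in this section that
\[
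x^*=0,\qquad \Tr Q=1,\qquad \gamma:=2\lambda-\sigma^2>0 .
\]
In \S\ref{ss:leader} and \S\ref{ss:descent}, constants depend only on $\lambda,\sigma,Q$.

\subsection{The Swarm Around a Fixed Leader}\label{ss:leader}

Write $x$ for the position of the leader and $y^i=X^i-x$ for the offsets. We define the \emph{width} $\rho$ by
\[
\frac1\rho=\min_{|I|=\lceil N/2\rceil}\frac1{|I|}\sum_{i\in I}\frac1{\|y^i\|},
\]
and denote by $\rho^{(i)}$ the width obtained when particle $i$ is made the leader. Then
\begin{equation}\label{eq:pigeon}
\|X^i-X^j\|\ge2a\quad\Longrightarrow\quad\max\{\rho^{(i)},\rho^{(j)}\}\ge a,
\end{equation}
because every particle is at distance at least $a$ from $X^i$ or from $X^j$.

Given $n\ge1$ and $p\in H$ with $\langle Qp,p\rangle\le1$, we introduce a Hilbert norm $S$ and a mean size $M$ by
\begin{equation}\label{eq:S}
S(y)^2=\|y\|^2+\frac{\|y\|_n^2}{\Theta_n}+\langle p,y\rangle^2,\qquad M^2=\frac1N\sum_iS(y^i)^2 .
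\end{equation}
We have $\sum_kq_kS(\e_k)^2\le3$, and hence $S(Q^{1/2}y)\le\sqrt3\,\|y\|$.

While the leader is kept, it does not move. The other offsets evolve independently according to
\begin{equation}\label{eq:Y}
\dd Y_t=-\lambda Y_t\,\dd t+\sigma\|Y_t\|\,\dd W_t,\qquad Y_0=y .
\end{equation}
We write $\tilde Y_t=e^{\lambda t}Y_t$, so that $\dd\tilde Y_t=\sigma\|\tilde Y_t\|\,\dd W_t$.

\begin{lemma}[Keeping the Leader]\label{lem:hold}
Suppose that the leader is kept and $\rho_0>0$.
\begin{enumerate}
\item There is $C_0>0$ such that $\E\log^+(\rho_0/\rho_\zeta)\le\lambda\E\zeta+C_0$ for every finite stopping time $\zeta$.
\item We have $\E M_t^2\le3e^{-\gamma t}M_0^2$. For $r>0$, the time $\zeta=\inf\{t:M_t\le r/2\}$ satisfies $\E\zeta\le\gamma^{-1}\big(1+\log^+(12M_0^2/r^2)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} \textit{(The width)}
By Proposition \ref{prop:tc} and Lemma \ref{lem:hit}(1) with $d=4$, we have $\PP(\inf_t\|\tilde Y_t\|<u\|y\|)\le Cu^2$. Hence $\E\sup_t\|\tilde Y_t\|^{-1}\le C/\|y\|$. Let $I$ attain the minimum that defines $\rho_0$, and put
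\[
\Xi=\frac{\rho_0}{|I|}\sum_{i\in I}\sup_t\|\tilde Y_t^i\|^{-1}.
\]
Then $\Xi\ge1$, $\E\,\Xi\le C$ and $\rho_0/\rho_\zeta\le e^{\lambda\zeta}\,\Xi$. Jensen's inequality gives (1).

\textbf{Step 2.} \textit{(The mean size)}
It\^o's isometry gives $\E\|\tilde Y_t\|^2=e^{\sigma^2t}\|y\|^2$, and then
\[
\E S(\tilde Y_t)^2\le S(y)^2+3(e^{\sigma^2t}-1)\|y\|^2\le3e^{\sigma^2t}S(y)^2 .
\]
This is the bound on $\E M_t^2$. It implies $\PP(\zeta>t)\le\min\{1,12e^{-\gamma t}M_0^2/r^2\}$, which we integrate in $t$.
\end{proof}

The next lemma shows that a particle can grow by a large factor, in a prescribed direction, with a probability that is uniform in $n$ and $p$. Set
\[
t_0=\min\Big\{\frac1{21600\,\sigma^2},\frac1{10\lambda}\Big\},\qquad L=1+q_4^{-1/2}.
\]

\begin{lemma}[A Favorable Excursion]\label{lem:trial}
For every $\kappa\in(0,1)$ there is $\varpi(\kappa)>0$ with the following property. If $0<\kappa a\le\|y\|\le a$, then with probability at least $\varpi(\kappa)$ the solution of \eqref{eq:Y} satisfies
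\[
a/2\le\|Y_{t_0}\|\le3a,\qquad S(Y_{t_0})\le S(y)+2La .
\]
If moreover $\langle Qp,p\rangle=1$ and $S(y)\le a/2$, the event can be chosen so that $\langle p,Y_{t_0}\rangle\le-a/4$ holds on it as well.
\end{lemma}

\begin{proof}
\textbf{Step 1.} \textit{(A reference path)}
Choose a unit vector $f\in\operatorname{span}(\e_1,\dots,\e_4)$ orthogonal to $y$, $p$ and $Qp$. Let $g=f-Qp$. We have $\|Qp\|\le1$, $\|g\|\le\sqrt2$ and $\|Q^{-1/2}g\|\le L$. For $t\le t_0$, put
\[
u_t=at/t_0,\qquad \phi_t=y+u_tg,\qquad b_t=\|y\|+u_t .
\]
Since $\|\phi_t\|^2=\|y-u_tQp\|^2+u_t^2$, we have $\|\phi_t\|\ge\max\{u_t,\|y\|-u_t\}\ge b_t/3$. Also $\|\phi_t\|\le2b_t$. Let $U=\tilde Y-\phi$ and $\tau=t_0\wedge\inf\{t:S(U_t)\ge b_t/20\}$. Then $b_t/4\le\|\tilde Y_t\|\le3b_t$ for $t\le\tau$.

\textbf{Step 2.} \textit{(Change of measure)}
The drift $v_t=\mathbf 1_{\{t\le\tau\}}\,ag/(t_0\sigma\|\tilde Y_t\|)$ satisfies $\|Q^{-1/2}v_t\|\le4L/(t_0\sigma\kappa)$. Let $\hat\PP$ and $\hat W$ be given by Proposition \ref{prop:gir}. Up to time $\tau$, we have $\dd U_t=\sigma\|\tilde Y_t\|\,\dd\hat W_t$. Since $b$ is increasing, the drift of $S(U_t)^2/b_t^2$ under $\hat\PP$ is at most $3\sigma^2\|\tilde Y_t\|^2/b_t^2\le27\sigma^2$. By Markov's inequality, the event $\mathcal A=\{S(U_\tau)<b_\tau/20\}$ satisfies
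\[
\hat\PP(\mathcal A)\ge1-400\cdot27\sigma^2t_0\ge\tfrac12 .
\]
Proposition \ref{prop:gir} now gives $\PP(\mathcal A)\ge\varpi(\kappa):=\frac14\exp\big(-16L^2/(t_0\sigma^2\kappa^2)\big)$.

\textbf{Step 3.} \textit{(Conclusion)}
On $\mathcal A$, we have $\tau=t_0$ and $\tilde Y_{t_0}=y+ag+U_{t_0}$ with $S(U_{t_0})\le a/10$. Hence
\[
0.9\,a\le\|\tilde Y_{t_0}\|\le3a,\qquad S(\tilde Y_{t_0})\le S(y)+(\sqrt3L+0.1)\,a .
\]
Under the additional hypotheses, $\langle p,\tilde Y_{t_0}\rangle\le a/2-a+a/10=-0.4\,a$. It remains to multiply by $e^{-\lambda t_0}\in[0.9,1]$.
\end{proof}

\subsection{Descent in a Single Norm}\label{ss:descent}

We now move the leader until the gradient of $\|\cdot\|_n^2$, measured in the geometry of the noise, is small.

\begin{proposition}[Descent]\label{prop:descent}
There are positive constants $c_0,c,C,R,N_0$ such that the following holds for $N\ge N_0$. Let $n\ge1$, $\eta>0$ and $r=c_0\eta/\Theta_n$. Start from a configuration with leader at $x$, offsets $y^i$ and width $\rho>0$. Then there are a rule and a stopping time $\tau$ at which the leader position $x'$, the offsets $y'^i$ and the width $\rho'$ satisfy
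\begin{equation}\label{eq:exit}
\|Q^{1/2}B_nx'\|\le\eta,\qquad \rho'\ge r/R,\qquad \max_i\|y'^i\|\le\sqrt N\,r,
\end{equation}
and
\begin{equation}\label{eq:descent}
\E\|x'\|_n^2+c\,\eta r\,\E\tau\le\|x\|_n^2+C\eta r\,\mathcal L ,
\end{equation}
where
\[
\mathcal L=1+\log^+\frac r\rho+\log^+\frac{(1+\Theta_n^{-1/2}+\|x\|_n/\eta)\max_i\|y^i\|}{r}.
\]
\end{proposition}

\begin{proof}
Put $C_1=1+32L$ and $c_0=1/(4C_1^2)$. The constants $R>1$ and $N_0$ are chosen in Step 5.

\textbf{Step 1.} \textit{(A potential with bounded gradient)}
Let $K=\{x:\|Q^{1/2}B_nx\|\le\eta\}$, and let $\Pi$ be the projection onto this closed convex set for the equivalent norm $\|\cdot\|_n$. Define
\[
F(x)=\|x\|_n^2-\|x-\Pi x\|_n^2,\qquad p(x)=B_n\Pi x/\eta .
\]
As $0\in K$, we have $0\le F\le\|\cdot\|_n^2$, with $F=\|\cdot\|_n^2$ on $K$. Moreover $\langle Qp(x),p(x)\rangle\le1$, with equality when $x\notin K$, because $\Pi x$ then lies on the boundary of $K$. The squared distance to $K$ is convex, with gradient $2(x-\Pi x)$ for $\langle\cdot,\cdot\rangle_n$. Therefore
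\[
F(x+z)\le F(x)+2\eta\langle p(x),z\rangle+\|z\|_n^2 .
\]
Let $S_x$ be the norm \eqref{eq:S} with $p=p(x)$. We claim that $S_x(z)\le C_1r$ implies
\begin{equation}\label{eq:step}
F(x+z)\le F(x)+2\eta\langle p(x),z\rangle+\tfrac14\eta r,\qquad S_{x+z}\le2S_x .
\end{equation}
The first inequality holds because $\|z\|_n^2\le C_1^2r^2\Theta_n=\eta r/4$. For the second, $\Pi$ is $1$-Lipschitz for $\|\cdot\|_n$, so
\[
|\langle p(x+z)-p(x),y\rangle|\le\frac{\|z\|_n\|y\|_n}{\eta}\le\frac{C_1r\Theta_n}{\eta}\,S_x(y)\le S_x(y).
\]
From now on, $M$ is computed with the norm $S_x$ of the current leader.

\textbf{Step 2.} \textit{(The rule)}
First keep the leader until $M\le r/2$. Then repeat the following cycle. A cycle is called \emph{narrow} if its initial width satisfies $\rho<r/R$, and \emph{wide} otherwise.
\begin{enumerate}
\item[(a)] If the cycle is wide and $x\in K$, stop. Otherwise keep the leader for a time $t_0$, and let $Y^i$ be the resulting offsets.
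\item[(b)] Look for a particle $i$, possibly the leader itself, with $S_x(Y^i)\le C_1r$ and
\[
\begin{cases}\rho^{(i)}\ge R\rho&\text{in a narrow cycle},\\
\rho^{(i)}\ge r\ \text{ and }\ \langle p(x),Y^i\rangle\le-r/2&\text{in a wide cycle}.\end{cases}
\]
If there is one, the cycle \emph{succeeds} and the first such particle becomes the leader. Otherwise the leader is unchanged.
\item[(c)] Keep the leader until $M\le r/2$.
\end{enumerate}
Changes of leader are at least $t_0$ apart, so this defines a consensus rule. When it stops, \eqref{eq:exit} holds. In Steps 3--5 we condition on the past at the start of a cycle that does not stop.

\textbf{Step 3.} \textit{(Probability of success)}
Since $M\le r/2$, at most $N/4$ offsets have $S_x(y^i)>r$. In the set $I$ that defines $\rho$, at most $|I|/4$ offsets have $\|y^i\|<\rho/4$. So at least $N/8$ particles satisfy
\[
\rho/4\le\|y^i\|\le S_x(y^i)\le r .
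\]
We apply Lemma \ref{lem:trial} to these particles, with $\kappa=1/(64R)$.

In a narrow cycle, use $a=\max\{\|y^i\|,4R\rho\}\le4r$ for particle $i$. A favorable excursion gives $S_x(Y^i)\le C_1r$ and $\|Y^i\|\ge2R\rho$. By \eqref{eq:pigeon}, either this particle or the old leader qualifies in (b).

In a wide cycle we have $x\notin K$. Use both $a=2r$ and $a=16r$. One favorable excursion of each kind gives two particles with $S_x(Y^i)\le C_1r$ and $\langle p(x),Y^i\rangle\le-r/2$, whose offsets have norms in $[r,6r]$ and $[8r,48r]$. They are at least $2r$ apart, so one of them qualifies by \eqref{eq:pigeon}.

By independence, a cycle fails with probability at most $2(1-\varpi(\kappa))^{N/8}$.

\textbf{Step 4.} \textit{(Cost of waiting)}
By \eqref{eq:step}, the value of $M$ after (b) is at most $2(M_{t_0}+C_1r)$. By Lemma \ref{lem:hold}(2), its mean square is at most $8(1+C_1^2)r^2$, and the expected duration of (c) is at most a constant $C_2$.

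Let $\Lambda=\log^+(r/\rho)$. By Lemma \ref{lem:hold}(1), phases (a) and (c) together raise $\Lambda$ by at most $C_3=\lambda(t_0+C_2)+2C_0$ in expectation. After (b) in a successful wide cycle, $\Lambda=0$. After (b) in a successful narrow cycle, $\Lambda$ is at least $\log R$ below its value at the start of the cycle. Hence the value $\Lambda'$ at the end of the cycle satisfies
\begin{equation}\label{eq:Lambda}
\E\Lambda'\le\Lambda+C_3-\mathbf 1_{\{\text{narrow}\}}\,\PP(\text{success})\log R .
\end{equation}
The constants $C_1,C_2,C_3$ do not depend on $R$ or $N$.

\textbf{Step 5.} \textit{(A Lyapunov function)}
Define $R$ by $\log R=6C_3(3C_1+\frac12)$. Then choose $N_0$ so that the failure probability in Step 3 is at most $1/3$ for $N\ge N_0$. Let
\[
\Psi=\frac{F(x)}{\eta r}+\frac{\Lambda}{4C_3}\ \ge0 .
\]
By \eqref{eq:step}, a wide cycle lowers $F$ by at least $\frac34\eta r$ if it succeeds, and leaves $F$ unchanged otherwise. A narrow cycle raises $F$ by at most $3C_1\eta r$. Together with \eqref{eq:Lambda}, this bounds the expected change of $\Psi$ in the two cases by
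\[
-\frac23\cdot\frac34+\frac14=-\frac14\qquad\text{and}\qquad 3C_1+\frac14-\frac23\cdot\frac{\log R}{4C_3}=-\frac14 .
\]

\textbf{Step 6.} \textit{(Conclusion)}
Let $\Psi_l$ be the value after $l$ cycles, and let $l^*$ be the number of completed cycles. By Step 5, $\Psi_{l\wedge l^*}+\frac14(l\wedge l^*)$ is a nonnegative supermartingale. Thus $\E\Psi_{l^*}+\frac14\E l^*\le\E\Psi_0$.

For the initial leader, $\|\Pi x\|_n\le\|x\|_n$ gives $S_x(y)\le(1+\Theta_n^{-1/2}+\|x\|_n/\eta)\|y\|$. By Lemma \ref{lem:hold}, the initial wait therefore has expected duration at most $C\mathcal L$, and $\E\Psi_0\le\|x\|_n^2/(\eta r)+C\mathcal L$. In particular, $l^*$ is almost surely finite. Finally, $\E\tau\le C\mathcal L+(t_0+C_2)\E l^*$, and $F(x')=\|x'\|_n^2$ because $x'\in K$. These bounds give \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\leavevmode

\textbf{Step 1.} \textit{(The stages)}
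Let $m=2^J$ and $F_0=\|X_0^1\|_m^2$, and start with particle $1$ as the leader. For $j=0,\dots,J$ in turn, apply Proposition \ref{prop:descent} with
\[
n_j=2^{J-j},\qquad \eta_j^2=\frac{\Theta_{n_j}F_0}{T_j},\qquad\text{where}\quad T_j=\frac m{(j+1)^2}\ge\frac49 .
\]
Let $r_j$ be the corresponding value of $r$, so that $\eta_jr_j=c_0F_0/T_j$. Stage $j$ lasts a time $\tau_j$ and moves the leader from $x_j$ to $x_{j+1}$.

By \eqref{eq:norms} and Assumption \ref{as:poly}, the logarithms of $F_0,\Theta_{n_j},\eta_j,r_j$ are bounded in absolute value by $C(J+1)$. The width and the offsets at the start of a stage are controlled by Assumption \ref{as:init} if $j=0$, and by \eqref{eq:exit} if $j\ge1$. Hence $\mathcal L\le C(J+1)+\|x_j\|_{n_j}^2/F_0$ at stage $j$. With $u_j=\E\|x_j\|_{n_j}^2/F_0$, inequality \eqref{eq:descent} becomes
\begin{equation}\label{eq:stage}
\frac{\E\|x_{j+1}\|_{n_j}^2}{F_0}+\frac{c\,\E\tau_j}{T_j}\le u_j+\frac C{T_j}(J+1+u_j).
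\end{equation}

\textbf{Step 2.} \textit{(Changing the norm)}
For $0<\nu\le\nu'$ and $q\ge0$,
\[
\frac{\nu'}{\nu'+q}-\frac{\nu}{\nu+q}\le\frac{\nu'}{\nu^2}\,q\Big(\frac\nu{\nu+q}\Big)^2 .
\]
For $j<J$, take $\nu=q_{n_j}$ and $\nu'=q_{n_{j+1}}\le C\nu$. By the first bound in \eqref{eq:exit} and $\Theta_{n_j}\le Cn_jq_{n_j}$,
\[
\|x_{j+1}\|_{n_{j+1}}^2-\|x_{j+1}\|_{n_j}^2\le\frac{C\eta_j^2}{q_{n_j}}\le\frac{Cn_jF_0}{T_j}=C(j+1)^22^{-j}F_0 .
\]
Consequently,
\[
u_{j+1}\le\Big(1+\frac C{T_j}\Big)u_j+\frac{C(J+1)}{T_j}+C(j+1)^22^{-j}.
\]
We have $u_0=1$ and $\sum_j(J+1)/T_j\le(J+1)^42^{-J}\le C$. The discrete Gr\"onwall inequality gives $u_j\le C$ for $j\le J$, uniformly in $J$.

\textbf{Step 3.} \textit{(Conclusion)}
Let $\tau=\sum_j\tau_j$. By \eqref{eq:stage} and \eqref{eq:norms},
\[
\E\tau\le C\sum_j(T_j+J+1)\le C_*m,\qquad \E\|x_{J+1}\|^2\le2\,\E\|x_{J+1}\|_1^2\le CF_0,
\]
for a constant $C_*\ge1$. Keep the last leader forever after time $\tau$. Since $\gamma>0$, the sum of the squared offsets is then a nonnegative supermartingale. By \eqref{eq:exit}, it starts from at most $N^2r_J^2=N^2c_0^2F_0/(T_J\Theta_1)\le CF_0$. Thus
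\[
\PP\Big(\sup_{t\ge\tau}(E^+_t)^2>aF_0\Big)\le\frac Ca\qquad\text{for all }a>0 .
\]
Given $n\ge2C_*/\delta$, let $m$ be the largest power of two with $C_*m\le\delta n/2$. Then $\PP(\tau>n)\le\delta/2$, and $F_0\le(q_m/q_n)\|X_0^1\|_n^2\le C\delta^{-s}\|X_0^1\|_n^2$. Choosing $a$ to be a large multiple of $1/\delta$ completes the proof. \qed

\section{Optimal Rates}\label{sec:rates}

We say that the \emph{optimal error at time $n$ has order $\varepsilon_n$} if, for every $\delta\in(0,1)$, there are $c,C>0$ such that for all large $n$:
\begin{itemize}
\item every rule satisfies $\PP(\inf_{t\le n}E_t^-<c\,\varepsilon_n)\le\delta$;
\item some rule satisfies $\PP(\sup_{t\ge n}E_t^+>C\varepsilon_n)\le\delta$.
\end{itemize}

\begin{corollary}[Optimal Error]\label{cor:opt}
Suppose that Assumption \ref{as:poly} holds, $2\lambda>\sigma^2\Tr Q$, and $N\ge N_0$.
\begin{enumerate}
\item If Assumption \ref{as:init} holds and $X_0^i-X_0^j\in Q^{1/2}H$ for all $i,j$, then the optimal error at time $n$ has order $\|X_0^1-x^*\|_n$.
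\item If instead the $X_0^i$ are independent with law $\mathcal N(0,Q)$, then for every $x^*\in H$ it has order $(\|x^*\|_n^2+n^{1-s})^{1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:lower}(2) and \ref{thm:upper}, it suffices to compare $\mathscr R_n$ with $\|X_0^1-x^*\|_n$.

\textbf{Step 1.} \textit{(Smooth initial data)}
By \eqref{eq:tikh}, $\|X_0^1-z\|_n\le C\sqrt{q_n}\le C'\mathscr R_n$ for all $z\in\mathcal C_0$, with constants that also depend on $\max_i\|Q^{-1/2}(X_0^i-X_0^1)\|$. Hence $\|X_0^1-x^*\|_n\asymp\mathscr R_n$.

\textbf{Step 2.} \textit{(Gaussian initial data)}
The vectors $X_0^i-x^*$ are almost surely linearly independent, so Assumption \ref{as:init} holds conditionally on them. The constants in the two theorems are uniform on an event of probability arbitrarily close to one.

Let $\varepsilon_n^2=\|x^*\|_n^2+\Theta_n$. The product $\langle X_0^i-x^*,X_0^j-x^*\rangle_n$ has mean $\|x^*\|_n^2+\mathbf 1_{\{i=j\}}\Theta_n$. Since $B_nQ\le q_nI$, its variance is at most $Cq_n\varepsilon_n^2\le C\varepsilon_n^4/n$. By Chebyshev's inequality,
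\[
\varepsilon_n^{-2}\,\sup_{\theta\in\Sigma}\Big|\,\|\theta\cdot X_0-x^*\|_n^2-\|x^*\|_n^2-|\theta|^2\Theta_n\Big|\longrightarrow0
\]
in probability. Since $1/N\le|\theta|^2\le1$ and $\Theta_n\asymp n^{1-s}$, the claim follows.
\end{proof}

As an illustration, take $q_k=k^{-2}$ and the sine basis of $L^2([0,1])$, as in \cite[\S5]{HK} but without truncation. The optimal \emph{squared} error at time $n$ then has the following order.
\begin{center}
\begin{tabular}{lcc}
\hline
Target & Initial data with & Initial law\\
 & finitely many modes & $\mathcal N(0,Q)$\\
\hline
$x^*=\sin(2\pi\,\cdot)$ & $n^{-2}$ & $n^{-1}$\\
$|\langle x^*,\e_k\rangle|\asymp k^{-\beta-1/2}$, $\ 0<\beta<1$ & $n^{-2\beta}$ & $n^{-\min\{2\beta,1\}}$\\
\hline
\end{tabular}
\end{center}
These rates do not conflict with the exponential phase observed in \cite{HK}. That experiment uses more particles than modes and a short time interval, and our lower bounds do not constrain it.

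\section{Conclusion}

The consensus drift contracts the convex hull of the swarm at a volume rate that no choice of weights can alter. This limits the number of noise modes that a finite swarm can control by time $t$ to the order of $\lambda Nt$. Exponential convergence to the minimizer is therefore impossible for noise of infinite rank. For a polynomial spectrum, standard initial data and a sufficiently large fixed swarm, the best possible error is a Tikhonov residual.

Our rule depends on the target and on the time horizon. It remains open whether Gibbs weights with a cooling schedule can match it for natural objectives, and how the optimal constants depend on $N$.

\appendix
\section{Two Facts from Stochastic Calculus}\label{app}

\begin{proposition}[Time Change]\label{prop:tc}
Let $W^1,\dots,W^N$ be independent $Q$-Wiener processes for a filtration $(\mathscr G_t)$. Let $b^1,\dots,b^N$ be real progressively measurable processes with $A_t=\int_0^t\sum_i(b_u^i)^2\,\dd u<\infty$ for all $t$. On an extension of the probability space, there is a $Q$-Wiener process $\mathsf W$, independent of $\mathscr G_0$, such that $\sum_i\int_0^tb^i_u\,\dd W^i_u=\mathsf W_{A_t}$ for all $t$.
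\end{proposition}

Indeed, the coordinates of the stochastic integral along the $\e_k$, divided by $\sqrt{q_k}$, are orthogonal continuous local martingales with the common bracket $A$. The statement is then the theorem of Dambis, Dubins--Schwarz and Knight \cite[Chapter V, \S1]{RY}.

\begin{proposition}[Change of Measure]\label{prop:gir}
Let $W$ be a $Q$-Wiener process, and let $v$ be progressively measurable with values in $Q^{1/2}H$ and $\|Q^{-1/2}v_t\|\le b$. There is a probability measure $\hat\PP$ under which $\hat W_t=W_t-\int_0^tv_u\,\dd u$ is a $Q$-Wiener process on $[0,T]$, and $\hat\PP(\mathcal A)^2\le e^{b^2T}\,\PP(\mathcal A)$ for every event $\mathcal A$.
\end{proposition}

The first assertion is Girsanov's theorem \cite[Chapter 10]{DZ}. The second follows from the Cauchy--Schwarz inequality, since the density has second moment at most $e^{b^2T}$.

\end{document}
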